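# The Cost of a Prescribed Height in Hierarchical-Tree Clustering

Claude

*Autonomous unpublished manuscript*

**Summary.** Křivánek and Morávek proved that it is *NP*-hard to fit a hierarchical tree to the dissimilarities of $n$ objects with least absolute error, whether the height of the tree is free or equals a given $q\ge3$. We determine, up to a constant factor in the exponent, the size of the smallest exact linear program for each of these problems. The feasible region must not depend on the data, and the dissimilarities are integers up to $n^c$ for a sufficiently large constant $c$. The size is $2^{\Theta(n)}$ for free height and $2^{\Theta(n+\min(q,\,n-q)\log n)}$ for height $q$. Thus prescribing the height can raise the size from single exponential to $n^{\Theta(n)}$. No complexity hypothesis is used. We also solve the problem of height $q$ in time $2^{O(n)}n^{\min(q,\,n-q)}$ times a polynomial, and reduce 3-SAT with $m$ clauses to $2^{O(m/\log m)}$ of its instances on $O(m/\log m)$ objects.

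## I. Introduction and Statement of the Main Result

Křivánek and Morávek [15] studied two forms of hierarchical-tree clustering. In $\mathsf{HIC}$ the tree may have any height, and in $\mathsf{HIC}_q$ its height must be $q$. They reduced $\mathsf{HIC}_q$ to $\mathsf{HIC}_{q+1}$ and proved that $\mathsf{HIC}$ and all $\mathsf{HIC}_q$, $q\ge3$, are *NP*-hard. Later work gave constant-factor approximations [2, 7] and fixed-parameter algorithms [14] for $\mathsf{HIC}$. These results do not tell whether the prescribed height adds any difficulty of its own.

We answer this question for linear programs. Unconditional lower bounds on their size go back to Yannakakis [21]. Exponential bounds are known for cut, matching and stable set polytopes [10, 12, 19], see also the recent preprint [9]. Roy and Pokutta [20] excluded programs of polynomial size for a different objective of hierarchical clustering. We know of no earlier bound that distinguishes $\mathsf{HIC}_q$ from $\mathsf{HIC}$. Such a bound must grow faster than every exponential function of the number of objects.

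Let $\Omega$ be a set of $n\ge3$ objects. A *dissimilarity* $D$ assigns a positive number $d(a,b)$ to each unordered pair of distinct objects. As in [15], a *hierarchical tree* of *height* $q$ is a sequence $T=((P_1,l_1),\dots,(P_q,l_q))$ such that

(i) $P_1,\dots,P_q$ are partitions of $\Omega$, each properly refining the next;

(ii) $P_1$ consists of singletons and $P_q=\{\Omega\}$;

(iii) the *levels* $0=l_1<\dots<l_q$ are integers.

Let $u_T(a,b)$ be the lowest level at which $a$ and $b$ share a class. We write $\|\cdot\|$ for the sum of absolute values over unordered pairs of distinct objects, and put $F_D(T)=\|d-u_T\|$.

Problem $\mathsf{HIC}_q$:

INSTANCE: A set $\Omega$ and a dissimilarity $D$;

PROBLEM: Minimize $F_D(T)$ over the trees of height $q$. //

In $\mathsf{HIC}$ the minimum is over all trees. We allow $q$ to depend on $n$.

We use the notion of a linear formulation from [4]. Fix a positive integer $c$. Admit all dissimilarities with values in $\{1,\dots,n^c\}$ and all trees of the required height with levels at most $2n^c$. These trees always include an optimal one. A *formulation* consists of a polyhedron $Z$, a point $z_T\in Z$ for each admitted tree, and an affine function $w_D$ for each admitted dissimilarity, such that

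$$w_D(z_T)=F_D(T)\quad\text{for all }D,T,\qquad \min_{z\in Z}w_D(z)=\min_TF_D(T)\quad\text{for all }D.$$

Its *size* is the number of inequalities describing $Z$. Variables and equations are not counted, and $w_D$ may depend on $D$ in any way. Let $\mathrm{lp}(n)$ and $\mathrm{lp}(n,q)$ be the least sizes for $\mathsf{HIC}$ and $\mathsf{HIC}_q$. Throughout the paper

$$r=\min(q,\,n-q).$$

**Theorem.** *There is a constant $c_0$ such that for every fixed $c\ge c_0$*

$$\mathrm{lp}(n)=2^{\Theta(n)},\qquad \mathrm{lp}(n,q)=2^{\Theta(n+r\log n)}$$

*as $n\to\infty$, uniformly for $3\le q\le n$. The lower bounds hold even if only dissimilarities satisfying the triangle inequality are admitted.*

So a formulation of size $2^{O(n)}$ exists exactly when $q$ or $n-q$ is $O(n/\log n)$. For $q=\lfloor n/2\rfloor$, the formulation with one variable for every admitted tree is optimal up to a constant factor in the exponent.

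The reason is that a bound on the height forces disjoint subtrees to share levels. At most $r$ levels can be shared, and each can carry about $\log n$ bits from one subtree to another. The main step of the proof, Lemma 9, uses this to encode a problem in $N$ Boolean variables with only $O(N/\log N)$ objects.

## II. Proof of the Main Result

The proof consists of ten lemmas. Lemma 1 gives the upper bounds. Lemmas 2–5 concern nonnegative matrices, and Lemmas 6–10 place these matrices inside the clustering problems.

A *level function* on a finite set $X$ is a real function $u$ on the unordered pairs of distinct elements such that $u(a,b)\le\max(u(a,a'),u(a',b))$ for all distinct $a,a',b$. Its values may have any sign. Trees of height $q$ correspond to level functions with exactly $q-1$ values, all positive integers.

For real $\tau$, the relation "$a=b$ or $u(a,b)\le\tau$" is an equivalence. Its classes are the *$\tau$-clusters*, and they form a partition $\Pi_\tau$. The function $u$ is constant on the pairs joining two given $\tau$-clusters. A nondecreasing function of a level function is again a level function.

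Every tree can be built from singletons by $n-1$ *merges* of two classes, performed at nondecreasing levels.

**Lemma 1.** $\mathrm{lp}(n)\le2^{O(n)}$ *and* $\mathrm{lp}(n,q)\le2^{O(n)}n^{cr}$.

*Proof.* Let $L=\{1,\dots,2n^c\}$. Build a tree of height $q$ by merges, and let $R$ be the set of levels used by at least two of them. There are $n-1$ merges and $q-1$ positive levels, so $|R|\le\min(q-1,n-q)\le r$.

We try all such sets $R\subseteq L$ and keep the other levels distinct by colour coding [1]. There are $q-1$ colours. Each element of $R$ gets a colour of its own, and $L\setminus R$ is coloured with the remaining $k=q-1-|R|$ colours. (If $k=0$, discard $L\setminus R$.) By [17] one can list, in time $2^{O(k)}|L|^{O(1)}$, colourings such that every $k$-subset of $L\setminus R$ gets distinct colours in one of them.

For each $R$ and each listed colouring $\chi$ we introduce *states* $(X,Y,l)$, where $X\subseteq\Omega$, $Y$ is a set of colours and $l\in L\cup\{0\}$. The states $(\{a\},\emptyset,0)$ are *initial*. A state is *final* if $X=\Omega$ and $Y$ contains all colours. There is a *transition*

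$$(X_1,Y_1,l_1),\ (X_2,Y_2,l_2)\ \longrightarrow\ (X_1\cup X_2,\ Y_1\cup Y_2\cup\{\chi(l)\},\ l)$$

whenever $X_1\cap X_2=\emptyset$, $l\in L$, $l\ge\max(l_1,l_2)$, and no colour outside $\chi(R)$ lies in two of the sets $Y_1,Y_2,\{\chi(l)\}$. It costs $\sum_{a\in X_1,b\in X_2}|d(a,b)-l|$. We keep only the states that can be derived from initial ones.

A derivation of a final state uses exactly one level of each colour. It therefore describes a tree $T$ of height $q$, and it costs $F_D(T)$. Conversely, every admitted tree has a derivation for some $R$ and $\chi$. There are $2^{O(n)}|L|^{r+O(1)}$ transitions in all.

We turn this dynamic program into a linear one as in [16]. Give each transition a nonnegative variable, and let $w_D$ be the total cost. Require that each state which is neither initial nor final is produced and consumed in equal amounts, and that final states are produced in total amount $1$. Let $z_T$ be the incidence vector of a derivation of $T$.

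Let $\mathrm{val}$ denote the least cost of deriving a state. A transition costs at least the $\mathrm{val}$ of its product minus the $\mathrm{val}$ of each of its two inputs. Summing these inequalities with the weights $z$ gives $w_D(z)\ge\min_TF_D(T)$ for every feasible $z$. Hence we have a formulation. For $\mathsf{HIC}$, omit $R$ and the colours. □

For a nonnegative matrix $S$, let $\mathrm{rk}_+S$ be the least number of nonnegative matrices of rank one with sum $S$. The next lemma is the easy half of the factorization theorem of [4, 21].

**Lemma 2.** *Suppose that a formulation has size $s$, and that $K_D\le\min_TF_D(T)$ for each $D$. Then the matrix $(F_D(T)-K_D)$ has $\mathrm{rk}_+\le s+1$.*

*Proof.* By Farkas' lemma, $w_D-K_D$ equals on $Z$ a nonnegative combination of the constant $1$ and the slacks of the $s$ inequalities. Evaluate this at the points $z_T$. □

We bound $\mathrm{rk}_+$ by the information-theoretic method of [3, 5]. For nonnegative $\alpha,\alpha',\beta,\beta'$ we have

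$$\alpha\beta\le\alpha'\beta'+|\alpha\beta-\alpha'\beta|+|\alpha\beta-\alpha\beta'|.\tag{1}$$

If $\alpha'\le\alpha$, this follows from $\alpha\beta-\alpha'\beta'=(\alpha-\alpha')\beta+\alpha'(\beta-\beta')$. Otherwise it follows from $\alpha'\beta'\ge\alpha\beta'$.

A *pattern* $\xi\in\{\mathsf x,\mathsf y,\mathsf 1\}^N$ defines random vectors $x,y\in\{0,1\}^N$. Take independent uniform bits $U_j$, and let $(x_j,y_j)$ be $(U_j,0)$, $(0,U_j)$ or $(1,1)$ according as $\xi_j$ is $\mathsf x$, $\mathsf y$ or $\mathsf 1$. Then $x$ and $y$ are independent, and the products $x_jy_j$ are determined by $\xi$.

**Lemma 3.** *Let $S(y,x)=\sum_{i=1}^s\varphi_i(x)\psi_i(y)$ with $\varphi_i,\psi_i\ge0$. Suppose that $S\le2$ on all pairs produced by the pattern $\xi$, and put*

$$\delta_j(\xi)=\sum_i\big|\mathbb E(\varphi_i\psi_i\mid U_j=0)-\mathbb E(\varphi_i\psi_i\mid U_j=1)\big|.$$

*Then the average of $\delta_j(\xi)$ over $j$ is at most $\varepsilon=\sqrt{32\ln(s+1)/N}$.*

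*Proof.* Given the bits $U_j$, let a random variable $J$ equal $i$ with probability $\varphi_i(x)\psi_i(y)/2$, and $0$ with the remaining probability. The laws of $J$ given $U_j=0$ and given $U_j=1$ have $\ell_1$-distance at least $\delta_j/2$. Each is therefore at distance at least $\delta_j/4$ from the law of $J$. By Pinsker's inequality, the mutual information $I(J;U_j)$ is at least $\delta_j^2/32$. Since the bits are independent, $\sum_jI(J;U_j)\le I(J;U)\le\ln(s+1)$. Now apply the Cauchy–Schwarz inequality. □

The first application is a form of the known bound for unique disjointness, cf. [5, 10].

**Lemma 4.** *Let $S\ge0$ be indexed by $y,x\in\{0,1\}^N$. Suppose that $3/4\le S(y,x)\le5/4$ when $x\cdot y=0$, and $S(y,x)\le1/4$ when $x\cdot y=1$. Then $\mathrm{rk}_+S\ge2^{\Omega(N)}$.*

*Proof.* Take a decomposition with $s$ terms. Fix $j$ and $\xi\in\{\mathsf x,\mathsf y\}^N$, and draw the coordinates other than $j$ according to $\xi$. Let $\alpha_i,\alpha_i'$ be the means of $\varphi_i$ with $x_j=0$ and $x_j=1$. Define $\beta_i,\beta_i'$ in the same way from $\psi_i$ and $y_j$. Then $\sum\alpha_i\beta_i\ge3/4$ and $\sum\alpha_i'\beta_i'\le1/4$. By (1), the two values of $\delta_j$ obtained with $\xi_j=\mathsf x$ and $\xi_j=\mathsf y$ have sum at least $1/2$. Averaging over $j$ and $\xi$ gives $\varepsilon\ge1/4$. □

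The second application is a family of quadratic polynomials in which each variable takes part in only two local terms. Take $\nu\ge5$ vertices and join every two by $\ell$ parallel edges. Number the edges from $1$ to $N=\ell\binom\nu2$. For $y\in\{0,1\}^N$ and $k\in\{-1,0,\dots,N\}^\nu$ with $\sum_vk_v$ odd, put

$$Q_{y,k}(x)=\sum_v\Big(\sum_{j\ni v}x_jy_j-k_v\Big)^2,\qquad x\in\{0,1\}^N.\tag{2}$$

The integers in the brackets have an odd sum, so $Q_{y,k}\ge1$. The next proof compares inputs with one, three and five nonzero brackets. This kind of comparison is due to Rothvoß [19], and Göös, Jain and Watson [12] applied it to parity constraints on graphs.

**Lemma 5.** *The matrix $S((y,k),x)=Q_{y,k}(x)-1$ has $\mathrm{rk}_+S\ge2^{\Omega(N)}$, uniformly in $\nu$ and $\ell$.*

*Proof.* Let $S=\sum_{i=1}^s\varphi_i(x)\psi_i(y,k)$ with nonnegative factors. For a pattern $\xi$, let $\deg\xi$ be the degree vector of the edges marked $\mathsf 1$. For a set $A$ of three vertices, take $k=\deg\xi-\mathbf 1_A$. Then $S=2$ on all pairs produced by $\xi$. Lemma 3, applied with this fixed $k$, gives numbers $\delta_j(\xi,A)$. Their average over all triples $(\xi,A,j)$ is at most $\varepsilon$.

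Let $C$ be a cycle on five vertices, and let $\xi$ be a pattern marking all edges of $C$ with $\mathsf 1$. Put $k=\deg\xi-\mathbf 1_{V(C)}$. For an edge $j$ of $C$, let $A_j$ consist of the three vertices of $C$ outside $j$. Let $\xi^{j,\mathsf x}$ and $\xi^{j,\mathsf y}$ arise from $\xi$ by changing the mark of $j$. Both $(\xi^{j,\mathsf x},A_j)$ and $(\xi^{j,\mathsf y},A_j)$ give this same vector $k$.

Draw $x,y$ according to $\xi$. Let $\alpha_i$ and $\beta_i$ be the means of $\varphi_i(x)$ and $\psi_i(y,k)$. Let $\alpha_{ij}$ and $\beta_{ij}$ be these means after $x_j$, respectively $y_j$, is set to $0$. Counting the nonzero brackets in (2), we find

$$\sum_i\alpha_i\beta_i=4,\qquad\sum_i\alpha_{ij}\beta_{ij}=2,\qquad\sum_i\alpha_{ij}\beta_{ij'}=0,$$

where $j,j'$ are any two edges of $C$ with no common vertex.

By the last equation, for fixed $i$ the edges $j$ of $C$ with $\alpha_{ij}\beta_{ij}>0$ meet pairwise. So there are at most two of them. Applying (1) to these edges gives

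$$\sum_{j\in C}\alpha_{ij}\beta_{ij}\le2\alpha_i\beta_i+\sum_{j\in C}\big(|\alpha_{ij}\beta_{ij}-\alpha_i\beta_{ij}|+|\alpha_{ij}\beta_{ij}-\alpha_{ij}\beta_i|\big).$$

Summing over $i$, we obtain

$$10\le8+\sum_{j\in C}\big(\delta_j(\xi^{j,\mathsf x},A_j)+\delta_j(\xi^{j,\mathsf y},A_j)\big).\tag{3}$$

Now choose $C$, with a cyclic numbering of its edges, uniformly at random. Choose the marks outside $C$ uniformly as well. Consider one of the ten terms in (3). Its pair $(A_j,j)$ is uniform among the pairs in which the edge avoids the three vertices. These form a fraction $\binom{\nu-3}2/\binom\nu2\ge1/10$ of all pairs. Given $C$, its pattern takes each value with probability at most $3^{5-N}$. Hence the term has mean at most $10\cdot3^5\varepsilon$. Thus $2\le100\cdot3^5\varepsilon$, and $\ln(s+1)=\Omega(N)$. □

We return to clustering. In $F_D$ all pairs have the same weight. The next lemma allows more general costs at the price of one level. A *hinge* is a function $(t-\theta)_+$ or $(\theta-t)_+$ of $t\in[0,\Lambda]$, where $\Lambda\ge1$ and $0\le\theta\le\Lambda$ are integers. A *hinge cost* on $X$ is a function

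$$f(u)=\text{const}+\sum_{\{a,b\}}f_{ab}(u(a,b)),$$

where each $f_{ab}$ is a sum of at most eight hinges. Note that $t$ and $\Lambda-t$ are hinges, and $|t-\theta|$ is a sum of two.

Form a set $\hat X$ by replacing each element of $X$ with four copies. One element may receive more than four. Put $E=|\hat X|^2\Lambda$. A level function $u$ on $X$ with values in $[0,\Lambda]$ lifts to a level function $\hat u$ on $\hat X$, in which two copies of the same element get the value $-2E-1$.

**Lemma 6.** *For every hinge cost $f$ there are a constant $\kappa$ and an integer function $d$ on the pairs of $\hat X$, with values in $[-2E-1,\Lambda]$, such that:*

(i) *$\|d-\hat u\|=\kappa+2f(u)$ for every level function $u$ on $X$ with values in $[0,\Lambda]$;*

(ii) *if $h\ge1$ and $u'$ is a level function on $\hat X$ with at most $h+1$ values, then $\|d-u'\|\ge\|d-\hat u\|$ for some such $u$ with at most $h$ values.*

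*Proof.* On $[0,\Lambda]$ we have

$$|t-\theta|+|t|=2(t-\theta)_++\theta,\qquad|t-\theta|+|t-\Lambda|=2(\theta-t)_++\Lambda-\theta.$$

The number of pairs joining copies of $a$ to copies of $b$ is even and at least $16$. Use two of them for each hinge of $f_{ab}$, with the values $\theta,0$ or $\theta,\Lambda$. Give the value $0$ to half of the remaining pairs and $\Lambda$ to the other half. Put $d=-2E-1$ between copies of one element. This proves (i).

For (ii), note that $\|d-\hat u\|\le E$ always holds. So if $\|d-u'\|>E$, we may take $u=0$. Otherwise $u'\le-E-1$ between copies of one element, and $u'\ge-E$ on all other pairs. The sets of copies are then clusters, and $u'$ induces on $X$ a level function with at most $h$ values. Truncating it to $[0,\Lambda]$ increases no error. □

For a function $e$ on the pairs of $X$ and a partition $\Pi$, let $e(\Pi)$ be the sum of $e$ over the pairs inside classes. Every level function with values in $[0,\Lambda]$ satisfies

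$$\sum_{\{a,b\}}e(a,b)\,u(a,b)=\int_0^\Lambda\big(e(\{X\})-e(\Pi_\tau)\big)\,d\tau.\tag{4}$$

We shall also use that a dissimilarity whose values lie within a factor $2$ of each other satisfies the triangle inequality.

**Lemma 7.** *If $c\ge7$, then $\mathrm{lp}(n)$ and all $\mathrm{lp}(n,q)$, $3\le q\le n$, are at least $2^{\Omega(n)}$.*

*Proof.* Let $X=\{0,1,\dots,N\}$. For $y\in\{0,1\}^N$ put $e_y(0,j)=y_j$ and $e_y(i,j)=-y_iy_j$ for $i,j\ge1$. If the class of $0$ contains $k$ indices $j$ with $y_j=1$, it contributes $k-\binom k2\le1$ to $e_y(\Pi)$. The other classes contribute at most $0$. So $e_y(\Pi)\le1$, which is a 2-partition inequality of [13]. By (4),

$$f_y(u)=\int_0^\Lambda(1-e_y(\Pi_\tau))\,d\tau=\text{const}+\sum e_y\,u$$

is a nonnegative hinge cost. For $x\in\{0,1\}^N$, let $u_x$ be $0$ inside $\{0\}\cup\{j:x_j=1\}$ and $\Lambda$ elsewhere. Then

$$f_y(u_x)=\Lambda\,(x\cdot y-1)(x\cdot y-2)/2.\tag{5}$$

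*Case $q\ge4$, or free height.* Take $|X|=\lfloor n/4\rfloor$, $|\hat X|=n$ and $\Lambda=n^4$. Lemma 6 gives $d_y,\kappa_y$ with $\|d_y-u'\|\ge\kappa_y$ for every level function $u'$.

The function $\hat u_x$ has at most three values. If the height is prescribed, list its $n-1$ merges in order. Cut the list into $q-1$ nonempty consecutive groups, each of constant level, and raise the level of the $i$-th group by $i$. The result has exactly $q-1$ values, and its error changes by at most $n^3/2$.

Add $3(2E+1)$ to all values of these functions and of the $d_y$. For large $n$ we get admitted trees $T_x$ and admitted metrics $D_y$. By (5), the matrix $(F_{D_y}(T_x)-\kappa_y)/(2\Lambda)$ satisfies the assumptions of Lemma 4. Lemma 2 gives the bound.

*Case $q=3$.* Take $X\subset\Omega$ with $|X|=\lfloor n/2\rfloor$, and $\Lambda=2$. On $X$ put $d_y=1-e_y$. A level function $u$ on $X$ with values in $\{0,2\}$ then has error $\kappa_y+f_y(u)$ for a constant $\kappa_y$. This error is at most $2\binom{|X|}2$, and hence so is $\kappa_y$. Extend $d_y$ and $u_x$ by $0$ inside $\Omega\setminus X$ and by $2$ between $X$ and $\Omega\setminus X$.

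We claim that every level function $u$ on $\Omega$ with two values has error at least $\kappa_y$. Let $\eta_0,\eta_2$ be the distances of $0$ and $2$ from its set of values. The added pairs contribute at least $(\eta_0+\eta_2)\binom{|X|}2$ to the error, which suffices if $\eta_0+\eta_2\ge2$. Otherwise the smaller value is within $\eta_0$ of $0$ and the larger is within $\eta_2$ of $2$. Replacing them by $0$ and $2$ then changes the error on $X$ by at most that contribution. This proves the claim. Add $2$ to all values, and apply (5) and Lemmas 2 and 4. □

The next lemma adds distant objects, as does Lemma 1 of [15]. Let $\Omega_0\subset\Omega$, and let $h,\Gamma$ be positive integers with

$$1\le q-1-h\le n-|\Omega_0|.\tag{6}$$

Choose a map $\iota$ from $\Omega\setminus\Omega_0$ onto $\{1,\dots,q-1-h\}$, and put $\iota=0$ on $\Omega_0$. Given a function $d$ on the pairs of $\Omega_0$, extend it by $5\Gamma\max(\iota(a),\iota(b))$ on the other pairs, and then add $5\Gamma q$ to every value. Call the result $d^+$.

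**Lemma 8.** *Let $d,u$ be integer functions on the pairs of $\Omega_0$, bounded by $\Gamma$ in absolute value. Then $d^+$ is a metric with values at most $10\Gamma q$, and $\|d^+-u^+\|=\|d-u\|$. If $u$ is a level function with exactly $h$ values, then $u^+$ is a tree of height $q$. Every tree $T$ of height $q$ with $F_{d^+}(T)\le\Gamma$ takes at most $h$ values on $\Omega_0$.*

*Proof.* The values of $d^+$ lie between $5\Gamma q-\Gamma$ and $10\Gamma(q-1)$. The first two assertions now follow from the construction. If $F_{d^+}(T)\le\Gamma$, then $u_T-5\Gamma q$ is at most $2\Gamma$ on $\Omega_0$. It also takes a value within $\Gamma$ of $5\Gamma i$ for each $i=1,\dots,q-1-h$. These values are distinct and exceed $2\Gamma$, so at most $h$ remain. □

We come to the main construction. Let $N$ be large. A *layout* of $N$ Boolean variables consists of a power of two $p=2^b$, with $N^{1/30}\le p\le N^{1/24}$, and a $p\times p$ array of nonempty sets of variables, called *districts*. Each district contains at most $10N/p^2$ variables. Each variable lies in at least one and at most five districts.

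A polynomial $Q$ of degree at most two is *local* if the variables of each monomial lie in a common district, and the coefficients are integers whose absolute values sum to at most $N^3$. We write $\min Q$ for its minimum on $\{0,1\}^N$.

*Words.* Group the variables according to the set of districts containing them. There are at most $p^{10}$ groups. Cut each group into *words* of $b$ variables, with at most one shorter word. Number the words $0,\dots,W-1$. An assignment $x$ gives each word a value in $\{0,\dots,p-1\}$. Conversely, values of the words define an assignment, surplus bits being ignored. Since $p^{12}\le\sqrt N$, each district is a union of at most

$$10N/(p^2b)+p^{10}\le11N/(p^2b)$$

words. List the words of each district in some order.

*Seats and pools.* For each district and each of its words, create a *row seat* and a *column seat* in that district. Let $w(s)$ be the word of the seat $s$. The number $m$ of seats satisfies $W\le m\le22N/b$.

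The row seats of the $k$-th words of the districts in row $i$ form a *row pool*. The column seats of the $k$-th words of the districts in column $j$ form a *column pool*. A pool has at most $p$ seats, in different districts. *A row pool and a column pool have at most one district in common.*

*Stocks and tokens.* A *stock* gives each pool $P$ a multiset of $|P|$ numbers from $\{0,\dots,p-1\}$. An assignment $x$ *fits* the stock if, for every $P$, this multiset consists of the values of the words $w(s)$, $s\in P$. Each assignment fits exactly one stock. There are at most $22N/(pb)$ pools, each with at most $4^p$ multisets. Hence

$$\text{the number of stocks is at most }2^{44N/b}=2^{O(N/\log N)}.\tag{7}$$

Fixing the multiplicities of values, so that an assignment becomes a bijection, is an idea of Cygan et al. [8].

Fix a stock. For each pool $P$ create a set $T_P$ of $|P|$ *tokens*, whose values $a(t)$ form the given multiset. A *seating* is a map $s\mapsto t_s$ which is a bijection from $P$ to $T_P$ for every $P$. It is *consistent* if $a(t_s)$ depends only on $w(s)$. A consistent seating defines an assignment, and every assignment fitting the stock arises in this way.

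*The cost of a seating.* Let $Q$ be local. Allot each monomial to a row seat $s$ and a column seat $s'$ of one district, so that its first variable (if any) is in $w(s)$ and its second (if any) is in $w(s')$. For a row seat $s$ and a column seat $s'$ in the same district, let $\gamma_{ss'}(a,a')$ be $N^3$ plus the sum of their monomials. Here first variables are read from $a$ and second variables from $a'$. Then $0\le\gamma_{ss'}\le2N^3$.

Let $t$ be a token of a row pool and $t'$ a token of a column pool. If the two pools have seats $s,s'$ in a common district, these seats are unique, and we put $\gamma(t,t')=\gamma_{ss'}(a(t),a(t'))$. Otherwise put $\gamma(t,t')=0$.

The *cost* of a seating is the sum of $\gamma(t,t')$ over such pairs of tokens seated in a common district. A consistent seating with assignment $x$ costs $\gamma_0+Q(x)$, where $\gamma_0$ depends only on the layout. For every assignment $x$,

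$$0\le\gamma_0+Q(x)\le B,\qquad\text{where }B=2N^3m^2.$$

*The hinge cost.* Let $X$ consist of the seats, the tokens, and one *reader* $v_s$ for each seat $s$. Put

$$M=2B+1,\qquad\lambda(w,a)=H+M(pw+a),\qquad G=H+MpW,\qquad\Lambda=G+M,$$

where $H$ is chosen below. The numbers $\lambda(w,a)$, $G$ and $\Lambda$ differ pairwise by at least $M$. For any seating, put

$$K=\sum_P\ \sum_{s\in P}\ \sum_{t\in T_P\setminus\{t_s\}}\big(\Lambda-\lambda(w(s),a(t))\big).$$

Each summand is a function of $s$ plus a function of $t$, and each seat and token of $P$ occurs $|P|-1$ times. So $K$ does not depend on the seating. It is nonnegative and does not depend on $H$. We may therefore put $H=2(K+B)+2$.

For distinct seats, let $\sigma(s,s')=G$ if they lie in one district, and $\sigma(s,s')=\Lambda$ otherwise. Let $e=1$ on the pairs formed by a seat and a token of one pool. Let $e=-1$ on the pairs formed by two seats, or two tokens, of one pool. Let $e=0$ elsewhere. Define $f=f_0+f_1+f_2+f_3$ by

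$$\begin{aligned}
f_0(u)&=\sum e\,u,\\
f_1(u)&=2\sum_{\{s,s'\}}|u(s,s')-\sigma(s,s')|,\\
f_2(u)&=\sum_{t\text{ row},\ t'\text{ column}}\big(G+\gamma(t,t')-u(t,t')\big)_+,\\
f_3(u)&=\sum_P\sum_{s\in P}\Big(\sum_{t\in T_P}|u(v_s,t)-\lambda(w(s),a(t))|+\sum_{s'\in P\setminus\{s\}}\big(\Lambda-u(v_s,s')\big)\Big).
\end{aligned}$$

No pair carries more than five hinges, so $f$ is a hinge cost. The term $f_0$ will force a seating, and $f_1$ keeps the districts in place. The term $f_2$ measures the cost of the seating, and it is the only one that depends on $Q$. The term $f_3$ turns the value of each seated token into a level.

**Lemma 9.** (i) *For each $x$ fitting the stock there is an integer level function $u_x$ on $X$, independent of $Q$, with exactly $W+3$ values, all in $[0,\Lambda]$, such that $f(u_x)=K+\gamma_0+Q(x)$.*

(ii) *Every level function $u$ on $X$ with at most $W+3$ values, all in $[0,\Lambda]$, satisfies $f(u)\ge K+\gamma_0+\min Q$.*

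*Proof.* Call a partition of $X$ *balanced* if each class contains, for each pool, equally many of its seats and its tokens. The identity $ij-\binom i2-\binom j2=\frac12(i+j)-\frac12(i-j)^2$ gives

$$e(\Pi)=m-\tfrac12\sum_P\sum_{C\in\Pi}\big(|C\cap P|-|C\cap T_P|\big)^2.$$

So the integer $m-e(\Pi)$ is $0$ if $\Pi$ is balanced and at least $1$ otherwise. By (4),

$$f_0(u)=\int_0^\Lambda(m-e(\Pi_\tau))\,d\tau.\tag{8}$$

In particular, all four terms of $f$ are nonnegative.

(i) Choose a seating in which $a(t_s)$ is the value of $w(s)$ under $x$. Put

$$u_x(s,t_s)=0,\qquad u_x(v_s,s)=u_x(v_s,t_s)=\lambda(w(s),a(t_s)).$$

Between the triples $\{s,t_s,v_s\}$ and $\{s',t_{s'},v_{s'}\}$ put $u_x=\sigma(s,s')$. This is a level function. Its values are $0$, $G$, $\Lambda$, and one number for each word. All partitions $\Pi_\tau$ with $\tau\ge0$ are balanced, so $f_0=0$. Also $f_1=0$ and $f_3=K$. Since $\gamma\le M$, the term $f_2$ equals the cost of the seating.

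(ii) We may assume that $f(u)\le K+B$. By (8), there is a $\tau\in[0,K+B+1]$ for which $\Pi_\tau$ is balanced. The bounds on $f_1$ and $f_3$ give

$$u\ge H-K-B>\tau$$

on every pair of seats, and on every pair $\{v_s,t\}$ with $s\in P$, $t\in T_P$.

Thus a $\tau$-cluster contains at most one seat. By balance, the cluster of $s$ contains exactly one token $t_s$, which belongs to the pool of $s$. A cluster without a seat contains no token. So we have a seating, and $u(t_s,t_{s'})=u(s,s')$ for $s\ne s'$. If $s,s'$ lie in one pool, possibly with $s=s'$, then $v_s$ lies outside the cluster of $s'$. Hence $u(v_s,t_{s'})=u(v_s,s')$.

In $f_3$, combine the term of $t_{s'}$ with the term of $s'$ for each $s'\ne s$. Since $|z-\lambda|+\Lambda-z\ge\Lambda-\lambda$ for all $z$,

$$f_3(u)\ge K+\sum_s|u(v_s,s)-\lambda(w(s),a(t_s))|.\tag{9}$$

Replacing $u(t_s,t_{s'})$ by $\sigma(s,s')$ changes its term in $f_2$ by at most $|u(s,s')-\sigma(s,s')|$. After all these replacements, $f_2$ is the cost of the seating. Therefore

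$$f_1(u)+f_2(u)\ge\text{cost of the seating}+\sum_{\{s,s'\}}|u(s,s')-\sigma(s,s')|.\tag{10}$$

As $f(u)\le K+B$, each absolute value in (9) and (10) is at most $B<M/2$. So $u$ takes a separate value within $B$ of $G$, of $\Lambda$, and of each distinct number $\lambda(w(s),a(t_s))$. All these values exceed $\tau$. In addition, $u$ takes a value $u(s,t_s)\le\tau$.

It follows that there are at most $W$ distinct pairs $(w(s),a(t_s))$. Every word has a seat, so the seating is consistent. Its cost is then at least $\gamma_0+\min Q$. Adding (9) and (10) finishes the proof. □

**Lemma 10.** *There is an absolute constant $C$ with the following property. Let $N$ be large and $r\ge CN/\log N$, and fix a layout and a stock. Then there are integer metrics $D_Q$ on $\Omega$ and numbers $\kappa_Q$, for all local $Q$, and trees $T_x$ of height $q$, for all $x$ fitting the stock, such that*

$$F_{D_Q}(T_x)=\kappa_Q+2Q(x),\qquad F_{D_Q}(T)\ge\kappa_Q+2\min Q\quad\text{for every }T\text{ of height }q.$$

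*All dissimilarities and levels are at most $nN^C$. Both $D_Q$ and $\kappa_Q$ are computable in polynomial time.*

*Proof.* Apply Lemma 6 to $f$, with four copies of each element. This gives a function $d$ on a set $\Omega_0$ of $12m$ objects. Put $\kappa_Q=\kappa+2(K+\gamma_0)$ and $h=W+4$.

By Lemmas 6 and 9, the function $\hat u_x$ has exactly $h$ values and error $\kappa_Q+2Q(x)$. Every level function with at most $h$ values has error at least $\kappa_Q+2\min Q$.

All numbers in the construction are bounded by a fixed power $\Gamma$ of $N$, independently of $Q$. We take $\Gamma$ to bound $\kappa_Q+2\min Q$ as well. Since $m\le22N/b=O(N/\log N)$, a large $C$ ensures $r\ge12m+6$. Then $q-1-h\ge r-m-5\ge1$ and $q\le n-r\le n-12m$, so (6) holds. By Lemma 8 we may take $D_Q=d^+$ and $T_x=\hat u_x^{\,+}$. □

*Proof of the Theorem.* Lemma 1 gives the upper bounds. Lemma 7 gives the lower bound for $\mathrm{lp}(n)$, and for $\mathrm{lp}(n,q)$ when $r\log n\le n$.

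Suppose that $r\log n>n$. Then $\log r=\Theta(\log n)$. Put $N'=r\log r/(2C)$, and let $p$ be the largest power of two not exceeding $N'^{1/25}$. In (2) take $\nu=p^2$ and $\ell=\lfloor N'/\binom\nu2\rfloor$. Then $N=(1-o(1))N'$. For large $n$ we have $r\ge CN/\log N$ and $N^{1/30}\le p\le N^{1/24}$.

Place the vertices in a $p\times p$ array, and let the district of a vertex consist of its $2N/p^2$ edges. This is a layout. Every $Q_{y,k}$ is local, because the absolute values of its coefficients sum to at most $p^2(2N)^2\le N^3$. Since $N\le n^2$, the metrics and trees of Lemma 10 are admitted if $c\ge2C+1$.

Consider the matrix $(Q_{y,k}(x)-\min Q_{y,k})$. By Lemmas 2 and 10, the columns $x$ fitting one stock form a submatrix with $\mathrm{rk}_+\le\mathrm{lp}(n,q)+1$. The matrix of Lemma 5 arises by adding the nonnegative constant $\min Q_{y,k}-1$ to each row. Hence, by (7),

$$2^{\Omega(N)}\le2^{O(N/\log N)}\big(\mathrm{lp}(n,q)+1\big)+1.$$

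So $\mathrm{lp}(n,q)\ge2^{\Omega(r\log n)}$, as required. All dissimilarities used in the lower bounds are metrics. □

## III. Running Time of Exact Algorithms

The Theorem concerns linear formulations and does not bound the time of arbitrary algorithms. Its two halves do, however, have algorithmic counterparts. The first needs no restriction on the size of the dissimilarities.

**Proposition 1.** *For rational $D$, problem $\mathsf{HIC}_q$ can be solved deterministically in time $2^{O(n)}n^r$ times a polynomial in the input length.*

*Proof.* Call $0$ and the numbers $\lfloor d(a,b)\rfloor$, $\lceil d(a,b)\rceil$ *anchors*. There are at most $n^2$ of them. Take an optimal tree with the least sum of levels, and divide $l_1,\dots,l_q$ into maximal runs of consecutive integers.

Every run contains an anchor. Otherwise we could shift the run by $1$ in either direction and keep a tree of height $q$. The error is affine in this shift. By optimality the downward shift would be optimal too, contrary to the choice of the tree.

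In Lemma 1 we may therefore take for $L$ the $O(n^3)$ positive integers within $n$ of an anchor. The set $R$ lies in at most $r$ runs. It is specified by one anchor from each of these runs, the extent of each run on both sides of its anchor, and a subset of their union. The union has at most $n$ elements. So the number of candidates for $R$ is at most

$$\Big(\sum_{j\le r}\frac{n^{2j}}{j!}\Big)\binom{n+2r}{2r}2^n\le n^re^n\,8^n.$$

For each candidate, evaluate the dynamic programs of Lemma 1. □

The Exponential Time Hypothesis has been refuted in recent preprints [6, 18], so we draw no conclusion from it. We compare $\mathsf{HIC}_q$ with satisfiability directly.

**Proposition 2.** *Satisfiability of a 3-CNF formula with $m$ clauses can be decided in time $2^{O(m/\log m)}$, given an oracle for $\mathsf{HIC}_{n/2}$ on $n=O(m/\log m)$ objects. The queries are integer metrics with values $n^{O(1)}$.*

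*Proof.* By the standard reductions, first to at most three occurrences of each variable and then to independent set, it suffices to find the independence number of a graph with $N=\Theta(m)$ vertices and maximum degree at most four. This number is $-\min Q$, where

$$Q(x)=\sum_{\{i,j\}\text{ an edge}}x_ix_j-\sum_ix_i.$$

Choose a power of two $p$ with $N^{1/30}\le p\le N^{1/24}$. Distribute the at most $3N$ monomials evenly over a $p\times p$ array, and let each district consist of the variables of its monomials. This is a layout for which $Q$ is local.

Put $n=2\lceil CN/\log N\rceil$ and $q=n/2$. For each stock, solve the instance $D_Q$ of Lemma 10 and subtract $\kappa_Q$ from the optimum. Every result is at least $2\min Q$. Equality holds for the stock fitted by a minimizer of $Q$. The number of stocks is bounded by (7). □

The best bound known to us for 3-SAT with $m$ clauses is $2^{O(m/\sqrt{\log m})}$, from [6] as stated in [11, Theorem 1.2]. By Proposition 2, an algorithm solving these instances of $\mathsf{HIC}_{n/2}$ in time $2^{o(n\sqrt{\log n})}$ would improve it. Time $2^{O(n)}$, which suffices when the height is free, would give $2^{O(m/\log m)}$.
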